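# The exact rate of control parameterization by a single clipped polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study optimal control problems with analytic data and a scalar control subject to an upper bound $b$. The control is sought in the form $\min\{b,v\}$, with one polynomial $v$ of degree $N$ for the whole horizon, and the state equation is solved exactly. Near a continuous solution satisfying quadratic growth and a strict Legendre–Clebsch condition, the discrete minimizers converge geometrically, although no junction point is a variable. We determine the exact rate, in the sense of the upper limit of $N$-th roots. It is given by the level of the Green function of the free arcs at which their analytic extensions first become singular, meet a different extension, or return below the bound. For one junction point, strict complementarity, and a simple return preceding all singularities, we find the asymptotic cost error together with its constant.

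**Keywords:** nonlinear optimal control, bound constraints, control parameterization, junction points, geometric convergence, Green function.

## 1. Introduction

An optimal control usually has a corner where a free arc meets a boundary arc. Alt (2003) obtains approximations of arbitrary order in spite of this corner. He continues the free arc a little beyond the junction point, approximates the smooth extension by piecewise polynomials, and cuts it off where it crosses the bound. The sequence of arcs has to be known, each arc has its own discretization, and the junction point is an additional unknown.

For one polynomial on the whole horizon, the known rates are algebraic when the control has a corner. Hager et al. (2018) prove an error bound of order $N^{3/2-p}$ for Gauss collocation if state and adjoint belong to $H^p$, where typically $p=2$. For state constraints, Trélat, Mortari (2026) show that a single polynomial slack converges algebraically, and they recover geometric convergence by treating the junction points as unknowns. Cutting off a function at the bounds is a familiar device, for instance in variational discretization (Hinze, 2005) and for global expansions in quantum control (Rach et al., 2015). We know of no analysis of its rate for global polynomials.

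Here we ask whether one polynomial can take the place of the extensions of all free arcs at once, and how fast the resulting method converges. We assume analytic data, a scalar control with an upper bound $b$, and a continuous solution $\tilde u$ satisfying quadratic growth and a strict Legendre–Clebsch condition. The junctions may be tangential. As in Sirisena, Chou (1979) and Alt (2003), only the control is discretized.

Let $E$ be the union of the closed free arcs, and let $g$ be the Green function of its complement. Let $\eta^*$ be the supremum of the levels $\eta$ for which $\tilde u=\min\{b,f\}$ holds on the part of the horizon in $\{g<\eta\}$, with $f$ holomorphic in $\{g<\eta\}$. We prove that $\eta^*>0$ and that the discrete minimizers $u_N$ near $\tilde u$ satisfy

$$\limsup_{N\to\infty}\|u_N-\tilde u\|_2^{1/N}=e^{-\eta^*}.$$

Thus the rate depends on the extensions well beyond the junction points. In particular, it is limited by the first time at which an extension becomes feasible again, although the optimal control is on the bound at that time.

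Our tools are classical. Without the sign condition on the boundary arcs, the approximation problem is solved by the Bernstein–Walsh theorem (see Walsh, 1969). Finer results for piecewise analytic functions on several intervals are due to Fuchs (1978) and, for the sign function, to Eremenko, Yuditskii (2011). Finiteness of the number of arcs for analytic data is a known phenomenon (compare Brunovský, 1980, Sussmann, 1982), and we include a short proof of the version we need. The new points are the effect of the sign condition, the resulting rate for the control problem, and the asymptotic formula.

Section 2 states the assumptions and defines $\eta^*$. Section 3 introduces the discretization and proves a direct and an inverse approximation result. Section 4 contains the convergence theorems. In Section 5 we compute the asymptotic cost error for one junction point when the rate is set by a simple return.

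## 2. Optimality conditions and extension of the free arcs

Let $T=[t_a,t_f]$. The problem is

$$\text{(OC)}\qquad \mathrm{Min}\ J(u)=\int_{t_a}^{t_f}\varphi(x(t),u(t))\,dt+\phi(x(t_f))$$

subject to

$$\dot x=\psi(x,u),\qquad x(t_a)=a\in\mathbb R^n,\qquad u\le b,\qquad u\in L^\infty(T;\mathbb R).$$

Explicit dependence on $t$ is covered by an additional state. We write $\|\cdot\|_q$ for the norm of $L^q(T)$ and $\|\cdot\|_K$ for the maximum norm on a compact set $K$. Constants $c$ are independent of the polynomial degree. Our first two assumptions are:

**(C1)** The functions $\varphi,\psi,\phi$ are real analytic.

**(C2)** There are a continuous control $\tilde u\le b$, $\tilde u\not\equiv b$, with state $\tilde x$ on $T$, and $\rho,\gamma>0$ such that
$$J(u)\ge J(\tilde u)+\gamma\|u-\tilde u\|_2^2\qquad\forall u\in U_\rho:=\{u\le b:\ \|u-\tilde u\|_\infty\le\rho\}.$$

This growth is the usual consequence of second-order sufficient conditions (see Dontchev et al., 1995). Let $H=\varphi+\lambda^T\psi$. The adjoint of a control is defined by $\dot\lambda^T=-H_x$, $\lambda(t_f)^T=\phi_x$. The argument $[t]$ stands for $(\tilde x(t),\tilde u(t),\tilde\lambda(t))$. The continuous multiplier $\tilde\mu(t)=-H_u[t]$ satisfies

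$$\tilde\mu\ge0,\qquad \tilde\mu\,(\tilde u-b)=0. \tag{1}$$

We put $w(t)=H_{uu}[t]$ and require:

**(C3)** $w(t)>0$ for every $t\in T$ with $\tilde\mu(t)=0$.

We decrease $\rho$ once and for all so that $\rho<b-\min\tilde u$ and the following standard facts hold. Every $u=\tilde u+d\in U_\rho$ has a state $x$ and an adjoint $\lambda$ on $T$, with

$$\|x-\tilde x\|_\infty+\|\lambda-\tilde\lambda\|_\infty\le c\|d\|_1, \tag{2}$$

$$J(u)-J(\tilde u)=\int_T\Big(-\tilde\mu d+\tfrac12wd^2\Big)dt+\mathcal K(d)+O(\|d\|_\infty\|d\|_2^2). \tag{3}$$

Here

$$\mathcal K(d)=\int_T\Big(\tfrac12\xi^TH_{xx}[t]\xi+d\,H_{ux}[t]\xi\Big)dt+\tfrac12\xi(t_f)^T\phi_{xx}(\tilde x(t_f))\xi(t_f),$$

where $\dot\xi=\psi_x[t]\xi+\psi_u[t]d$ and $\xi(t_a)=0$. The map $d\mapsto\xi$ is compact from $L^2$ to $C(T;\mathbb R^n)$, so $\mathcal K$ is weakly sequentially continuous on $L^2$.

We also choose $\rho$ so small that, whenever $\tilde u(t)=b$ and $-\rho\le d\le0$,

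$$H_u(\tilde x(t),b+d,\tilde\lambda(t))\le-\tfrac12\tilde\mu(t),\qquad -\tilde\mu(t)d+\tfrac12w(t)d^2\ge0. \tag{4}$$

This is possible because, by (C3) and compactness, $w$ has a positive lower bound where $\tilde\mu\le\mu_1$, for some $\mu_1>0$. Where $\tilde\mu>\mu_1$, uniform continuity suffices.

We denote

$$\Pi v=\min\{b,v\},\qquad E=\overline{\{t\in T:\tilde u(t)<b\}}.$$

By (1), $\tilde\mu=0$ on $E$. The components of $E$ are called the free arcs.

**LEMMA 2.1** *Let (C1)–(C3) hold. Then $\{\tilde u<b\}$ has finitely many components. There is a function $f$, holomorphic in a complex neighborhood of $E$ and real on the real axis, such that $\tilde u=\Pi f$ at all points of $T$ near $E$.*

*Proof.* We show that every $s\in T$ has a neighborhood in $T$ on which $\tilde u=\Pi f_s$, with $f_s$ analytic. If $\tilde\mu(s)>0$, take $f_s=b$.

Let $\tilde\mu(s)=0$, and write $z=(x,\lambda)$ and $F=(\psi,-H_x^T)$. By (C3), the equation $H_u=0$ has an analytic solution $u=\omega(z)$ near $(\tilde z(s),\tilde u(s))$, and $H_u$ is strictly increasing in $u$ there. Hence (1) gives $\tilde u=\Pi\omega(\tilde z)$ near $s$. Let $z_s$ be the analytic solution of $\dot z=F(z,\omega(z))$, $z(s)=\tilde z(s)$, and put $f_s=\omega(z_s)$. Since $|\tilde u-f_s|\le c|\tilde z-z_s|+(f_s-b)_+$, Gronwall's lemma yields

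$$|\omega(\tilde z(t))-f_s(t)|\le c\,\Big|\int_s^t(f_s-b)_+\,d\tau\Big|. \tag{5}$$

On a small one-sided neighborhood of $s$, with $s$ removed, either $f_s\le b$ or $f_s>b$. In the first case (5) gives $\tilde u=f_s$. In the second case $f_s(s)=b$, and $f_s$ increases with $|t-s|$. The right-hand side of (5) is then at most $c|t-s|(f_s(t)-b)$, so $\omega(\tilde z(t))>b$ and $\tilde u(t)=b$ for $t$ close to $s$. In both cases $\tilde u=\Pi f_s$.

By compactness, $\{\tilde u<b\}$ has finitely many components. For $s\in E$, the function $f_s$ agrees with $\tilde u$ on $E$ near $s$, and this set contains an interval. By the identity theorem these $f_s$ define one function $f$. ■

Let $g$ be the Green function of $\overline{\mathbb C}\setminus E$ with pole at infinity, extended continuously by zero on $E$, and let $G_\eta=\{z\in\mathbb C:g(z)<\eta\}$. By the minimum principle, each component of $G_\eta$ contains a free arc. We call $\eta>0$ *admissible* if there is a function $f$, holomorphic in $G_\eta$ and real on the real axis, with

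$$\tilde u=\Pi f\quad\text{on }T\cap G_\eta. \tag{6}$$

Such an $f$ equals $\tilde u$ on $E$ and is therefore unique. We define

$$\eta^*=\sup\{\eta:\ \eta\text{ is admissible}\}.$$

By Lemma 2.1, $0<\eta^*\le\infty$.

As $\eta$ grows, (6) can fail in three ways. An extension can have a *singularity*. Two components of $G_\eta$ that carry different extensions can merge, which we call a *collision*. Finally, an extension can *return* below $b$ inside a boundary arc.

**EXAMPLE 2.1** Let $y$ solve $\ddot y=y_+-2$ on $T$, and consider

$$\mathrm{Min}\ \frac12\int_T(x+u-2t)^2dt+\big(\dot y(t_f)+2t_f-2\big)x(t_f)$$

subject to $\dot x=x+u$, $x(t_a)=2-y(t_a)-\dot y(t_a)$, $u\le0$. The optimality conditions are satisfied by

$$\tilde u=\min\{0,y\},\qquad\tilde x=2-y-\dot y,\qquad\tilde\lambda=\dot y+2t-2,\qquad\tilde\mu=y_+.$$

The map $u\mapsto x+u$ is an affine isomorphism of $L^2$, so $J$ is strongly convex, and $w=1$. Hence (C1)–(C3) hold in both of the following cases.

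(a) Let $T=[-1,3]$, with $y=t(2-t)$ for $t\le0$ and $y=2(1-e^{-t})$ for $t\ge0$. Then $E=[-1,0]$, and the extension $f=t(2-t)$ returns at $t=2$. Thus $\eta^*=g(2)=\log(5+2\sqrt6)$.

(b) Let $T=[-2,2]$, with $y=2-2\cosh t/\cosh1$ for $|t|\le1$ and $y=(1-|t|)(|t|-1+2\tanh1)$ for $|t|\ge1$. Then $E=[-2,-1]\cup[1,2]$. The two extensions are different parabolas, and both remain positive between their junction point and $t=0$. They collide at $t=0$, and $\eta^*=g(0)=\frac12\log3$.

**EXAMPLE 2.2** In Example 2.1 of Alt (2003), the free arc satisfies $\ddot x=\frac32x^2$ and $f=\dot x$. So $f$ is meromorphic, being a multiple of the derivative of a Weierstrass function, and it increases on the real axis between its poles. There is no return, and $\eta^*$ is the least value of $g$ at a pole.

## 3. Discretization by control parameterization

Let $P_N$ be the space of real polynomials of degree at most $N$. The discrete problem is

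$$\text{(OC)}_N\qquad \mathrm{Min}\ J(\Pi v)\quad\text{subject to}\quad v\in P_N,\ \ \Pi v\in U_\rho .$$

The condition $\Pi v\in U_\rho$ only selects the local solution under study. Since $\rho<b-\min\tilde u$, it forces $|v-\tilde u|\le\rho$ on some interval. The feasible set is therefore compact, and a solution exists whenever this set is nonempty.

We use three classical facts, valid for every finite union $E$ of nondegenerate compact intervals (see Walsh, 1969, and Ransford, 1995, Sections 5.5 and 6.3).

**(P1)** If $p\in P_N$, then $|p(z)|\le\|p\|_E\,e^{Ng(z)}$ for all $z\in\mathbb C$.

**(P2)** If $f$ is holomorphic in $G_\eta$ and real on $E$, then $\limsup_N\big(\min_{p\in P_N}\|f-p\|_E\big)^{1/N}\le e^{-\eta}$.

**(P3)** The Fekete polynomials $q_m\in P_m$ of $E$ satisfy $(|q_m|/\|q_m\|_E)^{1/m}\to e^{g}$, locally uniformly in $\mathbb C\setminus E$.

With $m=\lfloor N/2\rfloor$ we set $W_N=1+q_m^2/\|q_m\|_E^2\in P_N$. For each $\theta>0$ and all large $N$,

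$$e^{N(g-\theta)}\le W_N\le2e^{Ng}\quad\text{on }T. \tag{7}$$

The upper bound is (P1). The lower bound follows from $W_N\ge1$ where $g\le\theta$, and from (P3) where $g\ge\theta$.

**LEMMA 3.1** *Let $0<\theta<\eta_1<\eta_2$, and let $f$ be holomorphic in $G_{\eta_2}$ and real on the real axis. Then there are $p_N\in P_N$, $N\ge1$, such that on $T$*

$$|p_N-f|\le c\,e^{N(g-\eta_1)}\quad\text{where }g\le\eta_1-\theta, \tag{8}$$

$$|p_N|\le cN\,e^{N(g-\eta_1+\theta)}\quad\text{where }g\ge\eta_1-\theta. \tag{9}$$

*Proof.* By (P2) we can choose $p_N$ with $\|f-p_N\|_E\le ce^{-N\eta_1}$. By (P1), $|p_{j+1}-p_j|\le ce^{j(g-\eta_1)}$ on bounded sets. Hence $p_N$ converges locally uniformly in $G_{\eta_1}$, and the limit is $f$ by the identity theorem. Summation over $j\ge N$ gives (8), and summation over $j<N$ gives (9). ■

On the boundary arcs, $p_N$ may be exponentially large and of either sign. The next lemma corrects the sign without loss in the rate.

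**LEMMA 3.2** *Let (C1)–(C3) hold and let $0<\eta<\eta^*$. For all large $N$ there is $\hat v_N\in P_N$ with*

$$\|\hat v_N-\tilde u\|_E\le3e^{-N\eta},\qquad \hat v_N\ge b\quad\text{on }T\setminus E.$$

*Proof.* Choose $\eta<\eta_1<\eta_2<\eta^*$ and $\theta=(\eta_1-\eta)/3$. Take $f$ from (6) and $p_N$ from Lemma 3.1, and put

$$\hat v_N=p_N+e^{-N\eta}W_N .$$

The estimate on $E$ follows from (7) and (8). On $T$, (7) gives $e^{-N\eta}W_N\ge e^{N(g-\eta_1+2\theta)}$.

Let $t\in T\setminus E$. If $g(t)\le\eta_1-\theta$, then (8) shows that $\hat v_N(t)\ge f(t)$ for large $N$, and $f(t)\ge b$ by (6). Otherwise (9) gives

$$\hat v_N(t)\ge(e^{N\theta}-cN)\,e^{N(g(t)-\eta_1+\theta)}\ge b$$

for large $N$. Both conclusions are uniform in $t$. ■

For the converse, we show that clipping hides almost nothing of a polynomial on $E$.

**LEMMA 3.3** *Let (C1)–(C3) hold.*

(a) *For each $\theta>0$ there is $c$ with the following property. If $v,v'\in P_N$ and*
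$$\varepsilon:=\|\Pi v-\tilde u\|_1+\|\Pi v'-\tilde u\|_1\le(cN^2)^{-1},$$
*then $\|v-v'\|_E\le cN^2e^{N\theta}\varepsilon$.*

(b) *If $\eta>0$ and $v_N\in P_N$ satisfy $\|\Pi v_N-\tilde u\|_1\le e^{-N\eta}$ for all large $N$, then $\eta$ is admissible.*

*Proof.* (a) Let $\hat I$ be the closure of one of the finitely many components of $\{\tilde u<b\}$. Let $I$ be the concentric closed interval of length $|\hat I|/\cosh\theta$. Then $\tilde u\le b-\delta$ on $I$ for some $\delta>0$. The set $S\subset I$ on which $v\ge b$ or $v'\ge b$ has measure at most $\varepsilon/\delta$, and $\int_{I\setminus S}|v-v'|\,dt\le\varepsilon$.

Put $M=\|v-v'\|_I$. By Markov's inequality, $|v-v'|\ge M/2$ on a subinterval of $I$ of length $|I|/(4N^2)$. If $c$ is large, $S$ covers at most half of this subinterval. Hence $M\le16N^2\varepsilon/|I|$. Finally, (P1) for the interval $I$ gives $\|v-v'\|_{\hat I}\le e^{N\theta}M$.

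(b) By (a) and (P1), for each $\theta>0$ and all large $N$,

$$|v_{N+1}-v_N|\le cN^2e^{N(g-\eta+\theta)}\quad\text{on }G_\eta.$$

So $v_N$ converges locally uniformly in $G_\eta$ to a holomorphic function $f$, which is real on the real axis. Since $\Pi v_N\to\tilde u$ in $L^1$, we obtain (6). ■

## 4. Convergence analysis

For a solution $v_N$ of $\text{(OC)}_N$ we write $u_N=\Pi v_N$, and we denote the state and adjoint of $u_N$ by $x_N,\lambda_N$. We set $e^{-\infty}=0$.

**THEOREM 4.1** *Let (C1)–(C3) hold. Then $\text{(OC)}_N$ has a solution for all large $N$. For every choice of solutions, every $\eta<\eta^*$ and all large $N$,*

$$\|u_N-\tilde u\|_2+\|v_N-\tilde u\|_E+\|x_N-\tilde x\|_\infty+\|\lambda_N-\tilde\lambda\|_\infty\le e^{-N\eta}. \tag{10}$$

*The rate is exact:*

$$\limsup_{N\to\infty}\|u_N-\tilde u\|_2^{1/N}=e^{-\eta^*},\qquad \limsup_{N\to\infty}\big(J(u_N)-J(\tilde u)\big)^{1/N}=e^{-2\eta^*}. \tag{11}$$

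*Proof.* Let $0<\eta<\eta^*$ and take $\hat v_N$ from Lemma 3.2. The difference $d=\Pi\hat v_N-\tilde u$ vanishes outside $E$ and is bounded by $3e^{-N\eta}$. So $\hat v_N$ is feasible for large $N$, and $\tilde\mu d=0$. By (C2) and (3),

$$\gamma\|u_N-\tilde u\|_2^2\le J(u_N)-J(\tilde u)\le J(\Pi\hat v_N)-J(\tilde u)\le ce^{-2N\eta}. \tag{12}$$

Lemma 3.3(a) now gives $\|v_N-\hat v_N\|_E\le cN^2e^{-N(\eta-\theta)}$ for each $\theta>0$, and (2) bounds the errors of state and adjoint. Since $\eta<\eta^*$ and $\theta$ are arbitrary, constants and powers of $N$ can be absorbed. This proves (10) and the inequalities "$\le$" in (11).

If the first upper limit in (11) were smaller than $e^{-\eta^*}$, Lemma 3.3(b) would give an admissible $\eta>\eta^*$. The second equality follows from the first one and (12). ■

**REMARK 4.1** Lemma 3.3(b) applies to any sequence of clipped polynomials, so no other way of choosing the coefficients gives a better rate. Its proof uses only that $\{\tilde u<b\}$ consists of finitely many intervals, inside which $\tilde u$ is continuous. A control of this kind that jumps at a junction point therefore cannot be approximated geometrically by clipped polynomials.

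The $L^2$ estimate does not exclude deep and exponentially narrow dips of $v_N$ below $b$ on a boundary arc. Optimality excludes them under strict complementarity:

**(SC)** $\tilde\mu>0$ on $T\setminus E$.

This condition still allows tangential junctions.

**THEOREM 4.2** *Let (C1)–(C3) and (SC) hold. Then*

$$\limsup_{N\to\infty}\|u_N-\tilde u\|_\infty^{1/N}=e^{-\eta^*}.$$

*In particular, for large $N$ the polynomial $v_N$ is a local minimizer of the unconstrained problem $\mathrm{Min}_{v\in P_N}J(\Pi v)$.*

*Proof.* Only the upper bound needs a proof, and by (10) only on $T\setminus E$. Fix $0<\eta<\eta^*$ and $\theta>0$, put $\varepsilon=e^{-N\eta}$, and let $N$ be large. By (10) and Lemma 3.2, $\|v_N-\hat v_N\|_E\le4\varepsilon$. Hence (P1) gives

$$v_N\ge b-4\varepsilon e^{N\theta}\quad\text{at all }t\in T\setminus E\text{ with }g(t)\le\theta. \tag{13}$$

Let $T_\theta=\{t\in T:g(t)\ge\theta\}$, $D=\{t\in T_\theta:v_N(t)<b\}$ and $h_N=H_u(x_N,u_N,\lambda_N)$. By (10), $|h_N|\le c\varepsilon$ on $E$. By (4) and (10), $h_N\le-\tilde\mu/2+c\varepsilon$ on $T\setminus E$. Thus $h_N\le c\varepsilon$ on $T$, and by (SC) there is $\mu_\theta>0$, independent of $N$, with $h_N\le-\mu_\theta$ on $T_\theta$.

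For small $\tau>0$ the polynomial $v_N+\tau W_N$ is feasible. Indeed, outside $E$ the control moves towards $\tilde u=b$, and on $E$ the condition defining $U_\rho$ holds strictly. The right derivative of the cost at $\tau=0$ is therefore nonnegative. With (7) we get

$$0\le\int_{\{v_N<b\}}h_NW_N\,dt\le c\,\varepsilon e^{N\theta}-\mu_\theta\int_DW_N\,dt .$$

Markov's inequality gives $\|\dot v_N\|_E\le cN^2$. By (P1) and (7), $|\dot v_N|\le cN^2e^{N\theta}W_N$ on $T$. Consequently

$$\int_D|\dot v_N|\,dt\le cN^2e^{2N\theta}\varepsilon .$$

Each component of $T_\theta$ has an endpoint where $g=\theta$, and (13) holds at this endpoint. Integrating the derivative of $(b-v_N)_+$ from there gives $(b-v_N)_+\le cN^2e^{2N\theta}\varepsilon$ on $T_\theta$. Together with (13) this proves the assertion, because $\eta<\eta^*$ and $\theta$ are arbitrary. ■

The polynomials of Lemma 3.2 can be exponentially large on the boundary arcs. Geometric convergence does not depend on this.

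**PROPOSITION 4.1** *Let (C1)–(C3) hold, and add to $\text{(OC)}_N$ the constraint $\|v\|_T\le M$, where $M>\|\tilde u\|_\infty$. Then solutions exist for large $N$, and $\|u_N-\tilde u\|_2\le ce^{-N\eta_0}$ for some $\eta_0>0$.*

*Proof.* As in (12), it suffices to find polynomials bounded by $M$ that approximate $\tilde u$ geometrically on $E$ and are at least $b$ on $T\setminus E$. If $E=T$, use (P2). Otherwise $|b|<M$.

Choose $\delta>0$ so small that $f$ is holomorphic near $E'=\{t\in\mathbb R:\operatorname{dist}(t,E)\le3\delta\}$, with $\|f\|_{E'}<M$ and $\Pi f=\tilde u$ on $E'\cap T$. By (P1) and (P2) for $E'$, there are $\alpha,L>0$ and $p_m\in P_m$ with

$$\|p_m-(f-b)\|_{E'}\le ce^{-\alpha m},\qquad\|p_m\|_T\le ce^{Lm}.$$

Let $\chi:T\to[0,1]$ be continuous, equal to $1$ where $\operatorname{dist}(t,E)\le\delta$, and equal to $0$ where $\operatorname{dist}(t,E)\ge2\delta$. Its Bernstein polynomial $\chi_k$ of degree $k$ has values in $[0,1]$ on $T$. By Hoeffding's inequality,

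$$|\chi_k-\chi|\le2e^{-\alpha'k}\quad\text{on }E\cup(T\setminus E'),\qquad\alpha'=2\delta^2/|T|^2.$$

Take $m=\lfloor\vartheta N\rfloor$ and $k=N-m$, where $\vartheta>0$ satisfies $L\vartheta<\alpha'(1-\vartheta)$. For some $\eta_0>0$ and $\varepsilon_N=ce^{-N\eta_0}$, the polynomial $v=b+\chi_kp_m$ lies within $\varepsilon_N$ of $\tilde u$ on $E$ and on $T\setminus E'$. On $E'\cap T$ it lies within $\varepsilon_N$ of a convex combination of $b$ and $f$. Hence $v+\varepsilon_N$ has the required properties for large $N$. ■

For linear-quadratic problems with constant coefficients the extensions are entire, and $\eta^*$ can be found on the real axis. Let $E_1,\dots,E_l$ be the free arcs from left to right, with extensions $f_1,\dots,f_l$. Up to a constant, $g(z)=\int_E\log|z-\tau|\,d\nu(\tau)$ with a probability measure $\nu$. So $g$ increases with $|\operatorname{Im}z|$, and between $E_j$ and $E_{j+1}$ it is strictly concave, with one maximum point $c_j$. Put $c_0=-\infty$ and $c_l=\infty$.

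**PROPOSITION 4.2** *Let (C1)–(C3) hold and let all $f_j$ be entire. Then $\eta^*$ is the infimum of the following numbers, with $\inf\emptyset=\infty$:*

- *the values $g(c_j)$ for which $f_j\not\equiv f_{j+1}$;*
- *the values $g(t)$ for which $t\in(T\cap[c_{j-1},c_j])\setminus E_j$ and $f_j(t)<b$ for some $j$.*

*Proof.* If $\eta$ does not exceed any of these numbers, then $G_\eta$ misses each line $\operatorname{Re}z=c_j$ with $f_j\not\equiv f_{j+1}$. Setting $f=f_j$ for $c_{j-1}\le\operatorname{Re}z\le c_j$ gives (6).

Conversely, let $\eta$ be admissible. If $g(c_j)<\eta$, then $G_\eta$ contains the interval between $E_j$ and $E_{j+1}$, so $f_j\equiv f_{j+1}$. If $t\in(T\cap[c_{j-1},c_j])\setminus E_j$ and $g(t)<\eta$, then $G_\eta$ contains the segment from $E_j$ to $t$, so $f_j(t)=f(t)\ge b$. ■

**REMARK 4.2** Let $\psi=Ax+Bu$ and $\varphi=\frac12(x^TQx+u^2)$, and let $\Gamma$ be the boundary arc between $E_j$ and $E_{j+1}$. Variation of constants gives

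$$f_{j+1}(t)-f_j(t)=\int_\Gamma k(t-\tau)\tilde\mu(\tau)\,d\tau,\qquad k(t)=\begin{pmatrix}0&B^T\end{pmatrix}\exp\left[t\begin{pmatrix}A&-BB^T\\-Q&-A^T\end{pmatrix}\right]\begin{pmatrix}B\\0\end{pmatrix}.$$

Here $\tilde\mu\ge0$, and $\tilde\mu\not\equiv0$ on $\Gamma$, since otherwise $f_j\equiv b$. Suppose that the exponential polynomial $k$ contains an exponent $\zeta$ with $|\operatorname{Im}\zeta|\,|\Gamma|\le\pi$, for instance a real one. Then $\int_\Gamma e^{-\zeta\tau}\tilde\mu\,d\tau\ne0$, so $\zeta$ also occurs in $f_{j+1}-f_j$. In this case the two extensions differ, and $\eta^*\le g(c_j)$.

## 5. Asymptotics for one junction point

We now turn to the structure considered by Alt (2003), namely $E=[t_a,\tilde s]$ with $\tilde s<t_f$. Put $\ell=(\tilde s-t_a)/2$. For $t>\tilde s$ we have

$$t=t_a+\ell(1+\cosh g(t)),\qquad \dot g(t)=\big((t-t_a)(t-\tilde s)\big)^{-1/2}.$$

We assume that the rate is set by a simple return:

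**(CR)** There is $t^*\in(\tilde s,t_f)$ such that $f$ is holomorphic in a neighborhood of the closed ellipse $\{g\le g(t^*)\}$, $f\ge b$ on $[\tilde s,t^*]$, $f(t^*)=b$ and $\dot f(t^*)<0$.

Then $\eta^*=g(t^*)$, and we write $R=e^{\eta^*}$. For $t>\tilde s$ we define a geometric mean of $w$ over the free arc by

$$\bar w(t)=\exp\Big(\frac1\pi\int_0^\pi\frac{\sinh g(t)}{\cosh g(t)-\cos\vartheta}\,\log w\big(t_a+\ell(1+\cos\vartheta)\big)\,d\vartheta\Big).$$

Let $L_j$ be the orthonormal polynomials, with positive leading coefficients, for $\langle p,q\rangle=\int_Ew\,pq\,dt$. They are positive on $[\tilde s,\infty)$. The weight $w$ is continuous and positive on $E$, so Szegő's theorem (Szegő, 1975, Theorem 12.1.2) gives

$$L_j(t)=(1+o(1))\,\Omega(t)e^{jg(t)},\qquad \Omega(t)=\big(\pi\ell(1-e^{-2g(t)})\bar w(t)\big)^{-1/2},$$

locally uniformly for $t>\tilde s$. Hence the kernel $K_N(t,t')=\sum_{j\le N}L_j(t)L_j(t')$ satisfies

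$$K_N(t,t')=(1+o(1))\,\frac{\Omega(t)\Omega(t')}{1-e^{-g(t)-g(t')}}\,e^{N(g(t)+g(t'))}, \tag{14}$$

locally uniformly for $t,t'>\tilde s$.

The unit vector $\kappa_{N,t}=K_N(\cdot,t)/K_N(t,t)^{1/2}$ satisfies

$$\langle p,\kappa_{N,t}\rangle=p(t)\,K_N(t,t)^{-1/2}\qquad\forall p\in P_N. \tag{15}$$

By (14), (15) and the density of polynomials, $\kappa_{N,t_N}\rightharpoonup0$ in $L^2(E)$ whenever $t_N\to t^*$. By Markov's inequality, $\|\kappa_{N,t}\|_E\le cN$.

**THEOREM 5.1** *Let (C1)–(C3), (SC) and (CR) hold, with $E=[t_a,\tilde s]$. Then, as $N\to\infty$,*

$$J(u_N)-J(\tilde u)\sim\frac{\pi\ell}{2e^2}\,(t^*-t_a)(t^*-\tilde s)\,(1-R^{-2})^2\,\bar w(t^*)\,\dot f(t^*)^2\;\frac{R^{-2N}}{N^2}.$$

*Proof.* Put

$$a_N=\frac{|\dot f(t^*)|}{eN\dot g(t^*)},\qquad \sigma_N=a_NK_N(t^*,t^*)^{-1/2}.$$

By (14), $\sigma_N$ is of exact order $N^{-1}R^{-N}$, and the assertion reads $J(u_N)-J(\tilde u)\sim\sigma_N^2/2$.

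Choose $\eta_2>\eta_1>\eta^*$ with $f$ holomorphic in $G_{\eta_2}$, and $0<\theta<\min\{\eta^*,(\eta_1-\eta^*)/2\}$. Let $p_N$ be given by Lemma 3.1. Then $\|p_N-f\|_E=o(\sigma_N)$.

We begin with an observation on clipping. Let $r$ be the largest order of a zero of $f-b$ in $E$, and let $\|v-f\|_E\le\varepsilon$. Then $v>b$ holds on a subset of $E$ of measure at most $c\varepsilon^{1/r}$, and $v-b\le\varepsilon$ there. So $\|\Pi v-v\|_{L^2(E)}\le c\,\varepsilon^{1+1/(2r)}$. Taking $\varepsilon=e^{-N\eta}$ with $\eta$ close to $\eta^*$, we obtain

$$\|\Pi v-v\|_{L^2(E)}=o(\sigma_N) \tag{16}$$

along every sequence of polynomials that satisfies $\|v-f\|_E\le e^{-N\eta}$ for each $\eta<\eta^*$ and all large $N$.

*Upper bound.* Fix $\beta>1$. Let $\varepsilon_N=ce^{-N(\eta_1-\theta)}=o(\sigma_N)$, with $c$ from (8), and put

$$\hat v_N=p_N+\beta k_N+\varepsilon_N,\qquad k_N=\sigma_N\kappa_{N,t^*}.$$

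We claim that $\hat v_N\ge b$ on $(\tilde s,t_f]$ for large $N$. Where $g\le\theta$, this follows from (8), $f\ge b$ and $k_N>0$.

Where $g\ge\theta$, formula (14) gives, uniformly,

$$k_N(t)=(1+o(1))\,a_N\,\Theta(t)\,e^{N(g(t)-\eta^*)},$$

with a continuous function $\Theta>0$ such that $\Theta(t^*)=1$. The right-hand sides of (8) and (9) are therefore $o(k_N)$. Where $g\ge\eta_1-\theta$ we also have $k_N\to\infty$ uniformly, and the claim follows there.

It remains to show that $(b-f)/k_N\le1+o(1)$ uniformly on $\{t>\tilde s:\theta\le g\le\eta_1-\theta\}$. For $t\le t^*$ the quotient is nonpositive. Given $\delta\in(0,1)$, choose $\tau_0>0$ such that for $0\le\tau=t-t^*\le\tau_0$

$$b-f(t)\le(1+\delta)|\dot f(t^*)|\tau,\qquad g(t)-\eta^*\ge(1-\delta)\dot g(t^*)\tau,\qquad\Theta(t)\ge1-\delta.$$

Since $\max_{\tau\ge0}\tau e^{-\alpha\tau}=1/(e\alpha)$, the quotient is at most $(1+o(1))(1+\delta)/(1-\delta)^2$ for these $t$. For $t\ge t^*+\tau_0$ it tends to zero uniformly. As $\delta$ is arbitrary, the claim is proved.

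Thus $d=\Pi\hat v_N-\tilde u$ vanishes outside $E$ and tends to zero uniformly. By (16), $d=\beta\sigma_N\kappa_{N,t^*}+o(\sigma_N)$ in $L^2(E)$. Since $\kappa_{N,t^*}\rightharpoonup0$, the expansion (3) gives $J(\Pi\hat v_N)-J(\tilde u)=(\beta^2/2+o(1))\sigma_N^2$. Letting $\beta\downarrow1$, we get

$$\limsup_{N\to\infty}\ \sigma_N^{-2}\big(J(u_N)-J(\tilde u)\big)\le\tfrac12. \tag{17}$$

*Lower bound.* Put $d_N=(u_N-\tilde u)/\sigma_N$ and $t_N=t^*+1/(N\dot g(t^*))$. By Theorem 4.2, $v_N(t_N)\ge b-o(1/N)$. By (8), $p_N(t_N)=f(t_N)+o(1/N)$. Hence

$$(v_N-p_N)(t_N)\ge(1+o(1))\,e\,a_N .$$

By (14), $K_N(t_N,t_N)\sim e^2K_N(t^*,t^*)$. By (10) and (16), $d_N=(v_N-p_N)/\sigma_N+o(1)$ in $L^2(E)$. So (15) yields

$$\liminf_{N\to\infty}\,\langle d_N,\kappa_{N,t_N}\rangle\ge1. \tag{18}$$

By (C2) and (17), $d_N$ is bounded in $L^2(T)$. Pass to a subsequence along which the quotient in (17) tends to its lower limit and $d_N\rightharpoonup d_\infty$. By (3) and (17), $\int_T\tilde\mu|d_N|\,dt=O(\sigma_N)$. Since $d_N\le0$ outside $E$, condition (SC) gives $d_\infty=0$ outside $E$.

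Next, $\frac12\langle d,d\rangle+\mathcal K(d)\ge0$ for every $d\in L^2(T)$ vanishing outside $E$. For bounded $d$ supported in a set $\{\tilde u\le b-\delta\}$, this follows from (3) and the optimality of $\tilde u$, applied to $\tilde u+\tau d$ with $\tau\to0$. Such $d$ are dense.

We now apply (3) to $u_N$. Its remainder is $o(\sigma_N^2)$ by Theorem 4.2, and the integral over $T\setminus E$ is nonnegative by (4). Therefore

$$\begin{aligned}
\sigma_N^{-2}\big(J(u_N)-J(\tilde u)\big)&\ge\tfrac12\langle d_N,d_N\rangle+\mathcal K(d_N)+o(1)\\
&=\tfrac12\langle d_N-d_\infty,d_N-d_\infty\rangle+\tfrac12\langle d_\infty,d_\infty\rangle+\mathcal K(d_\infty)+o(1)\\
&\ge\tfrac12\langle d_N-d_\infty,\kappa_{N,t_N}\rangle^2+o(1).
\end{aligned}$$

Since $\kappa_{N,t_N}\rightharpoonup0$, (18) shows that the lower limit is at least $1/2$. ■

**EXAMPLE 5.1** In Example 2.1(a) we have $\ell=1/2$, $t^*=2$, $\dot f(t^*)=-2$, $\bar w=1$ and $R=5+2\sqrt6$. Theorem 5.1 gives

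$$J(u_N)-J(\tilde u)\sim\frac{576\,\pi}{e^2N^2}\,(5+2\sqrt6)^{-2N-2}.$$

The free arc is itself a polynomial of degree two, so the whole error is caused by the return of its extension. In Example 2.1(b), the upper limit of the $N$-th root of the cost error is $1/3$.

Our results concern minimizers of $\text{(OC)}_N$. This problem is in general nonconvex, and we make no claim about other stationary points or about the convergence of a particular solver. Vector-valued controls and discretization of the state equation are not covered.
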